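# The Hierarchical Constrained Newton Method Needs $(\log n)^{\Theta(n)}$ Iterations in the Worst Case for Multivariate Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The hierarchical constrained Newton method computes a nonparametric survival function by splitting a large Newton problem into small blocks, and it has been proposed for multivariate data as well. We determine its worst-case behaviour in every fixed dimension $d\ge2$, in exact arithmetic and with the stopping test switched off. We construct $n$ bivariate observations and a starting point, nearly optimal in likelihood, from which one full Newton iteration essentially finds the maximum likelihood estimate. From the same point, the hierarchical method keeps a constant error in the survival function for $(\log n)^{\Omega(n)}$ iterations. This holds however the hierarchies are chosen, provided that block sizes are at most a small constant times $n$. Conversely, $(\log n)^{O(n)}$ iterations always suffice if block masses are at least inverse polynomial and the initial log-likelihood gap is bounded. It also follows that the usual gradient stopping rule needs $\Theta(n\log\log n)$ digits to guarantee a small constant error in the estimate. The construction rests on a result of independent interest: the largest possible entry in the inverse of an $n\times n$ point–rectangle incidence matrix is $(\log n)^{\Theta(n)}$.

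**Keywords:** Nonparametric maximum likelihood; bivariate interval censoring; constrained Newton method; lower bound; ill-conditioned matrix; stopping rule

## 1 Introduction

When two event times are monitored through periodic visits, each subject contributes a rectangle known to contain the pair. The nonparametric maximum likelihood estimate (NPMLE) of the joint distribution is found in two stages. One first lists the regions that can carry mass (Gentleman and Vandal, 2001; Maathuis, 2005), and then maximizes a mixture likelihood over their masses. The second stage can be very expensive.

The constrained Newton method (CNM) of Wang (2007, 2008) treats this stage by solving one large least squares problem per iteration. Cheaper iterations are offered by the EM algorithm (Turnbull, 1976), the vertex exchange method (Böhning, 1986) and the cocktail algorithm (Yu, 2010). Wang and Taylor (2013), using a mixture-of-mixtures structure also found in Pilla and Lindsay (2001), introduced the hierarchical constrained Newton method (HCNM), which solves many small Newton problems arranged in a tree. They proved convergence, without stating a rate, and found the method very fast on univariate data. Their estimate of its advantage is conditional on its iteration count staying close to that of the CNM. They also proposed a multivariate version, leaving open how its hierarchy should be built.

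We show that in two or more dimensions no choice of hierarchy can guarantee such an iteration count. For one explicit data set and a suitable starting point, the CNM needs one iteration and the HCNM needs $(\log n)^{\Omega(n)}$. The blocks may be arbitrary sets of regions, may change at every step, and may be chosen with knowledge of the NPMLE. Their size may be raised from the recommended $O(\log n)$ to $cn$, for a small constant $c>0$. The example also defeats the EM, vertex exchange and cocktail algorithms. We then prove an upper bound of the same form for hierarchies whose block masses are at least inverse polynomial. All counts refer to exact arithmetic with no stopping test, and the lower bound is a worst case over starting points as well as data.

The order $(\log n)^{\Theta(n)}$ comes from the conditioning of incidence matrices. For points and intervals, the entries of an inverse are at most 1 in absolute value. For arbitrary zero–one matrices they can reach $n^{(1/2+o(1))n}$, as Alon and Vũ (1997) showed by extending a Fourier construction of Håstad (1994). For boxes, Chazelle (1997) used a spectral argument to prove an $\Omega(n\log\log n)$ lower bound for range searching, and Matoušek et al. (2020) bounded determinants from above by factorization. We use the latter bound, together with the error bound of Hoffman (1952), in the manner of Luo and Tseng (1992). Many moderately large singular values do not, however, imply a large inverse. Our main step is to make them multiply along a single chain, using only $O(n)$ rectangles. We are not aware of an earlier superexponential lower bound for inverses of these matrices.

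Section 2 describes the problem and the algorithm. Section 3 constructs the data set, and Section 4 proves the lower and upper bounds. Section 5 gives the resulting worst-case orders, and Section 6 discusses their scope.

## 2 Estimation of a multivariate survival function

Throughout, $d$ is fixed and $n$ is sufficiently large. We write $x\lesssim y$ if $x\le n^Cy$ for a constant $C$ depending only on $d$. Thus **the symbol $\lesssim$ hides polynomial factors**. The value of $C$ may change between statements. Unmarked norms are Euclidean.

### 2.1 The likelihood

The observations $O_1,\dots,O_n$ are products of $d$ intervals, which may be single points. Their maximal intersections $I_1,\dots,I_m$ are the nonempty intersections of observations that contain no smaller one. These are disjoint, and each is determined by its $d$ lower endpoints, so $m\le n^d$.

Let $A_{ij}=1$ if $I_j\subseteq O_i$, and $A_{ij}=0$ otherwise. For a probability vector $p\in\mathbb R^m$ with $f=Ap>0$, put
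$$\ell(p)=\sum_i\log f_i,\qquad S=\operatorname{diag}(f)^{-1}A,\qquad g=\nabla\ell(p)=S^\top\mathbf 1,\qquad g^*=\max_jg_j .$$
Always $g^\top p=n$. An NPMLE $\hat p$ satisfies $g_j(\hat p)\le n$, with equality when $\hat p_j>0$. The vector $\hat f=A\hat p$ is unique, and these inequalities give $\hat f_i\ge1/n$.

Write $\Delta(p)=\ell(\hat p)-\ell(p)$. Concavity, and the bound $(\log x)''\le-1$ on $(0,1]$, give
$$\tfrac12\|A(p-\hat p)\|^2\le\Delta(p)\le g^\top(\hat p-p)\le g^*-n. \tag{1}$$
The stopping rule of Wang and Taylor (2013) is
$$g^*-n\le\tau|\ell(p)|. \tag{2}$$
Let $\operatorname{dist}(p)$ be the $\ell_1$ distance from $p$ to the set of NPMLEs.

### 2.2 Layer updates

A *block* is a set $B\subseteq\{1,\dots,m\}$ partitioned into *subblocks*, each of which is a singleton or has positive mass. Its *size* is the number of subblocks. A set $D$ has mass $\pi_D=\sum_{j\in D}p_j$ and *shape* $q_D$, the restriction of $p$ to $D$ divided by $\pi_D$. The shape of a singleton is always the corresponding unit vector. A *block direction* is a vector
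$$\eta=\sum_D(\pi_D'-\pi_D)q_D,\qquad \pi'_D\ge0,\quad\sum_D\pi_D'=\pi_B,$$
where $D$ runs over the subblocks of $B$.

A *layer update* takes a family of disjoint blocks. For each block $B$ it finds a block direction $\eta_B$ maximizing $g^\top\eta-\frac12\|S\eta\|^2$. With $\eta=\sum_B\eta_B$, it then moves to $p+\lambda\eta$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ satisfying
$$\ell(p+\lambda\eta)-\ell(p)\ge\tfrac13\lambda g^\top\eta. \tag{3}$$
These are the line search constants used by Wang and Taylor. A CNM iteration is the case of a single block divided into singletons.

**Lemma 1** *If a layer update increases $\ell$ by $G$, then*

(a) $\sum_B\|\lambda S\eta_B\|^2\le3G$;

(b) *every block direction $\eta'$ of any of its blocks satisfies $g^\top\eta'-\frac12\|S\eta'\|^2\lesssim G$.*

*Proof* Shortening $\eta_B$ cannot improve the quadratic objective, so
$$\|S\eta_B\|^2\le g^\top\eta_B\le\sqrt n\,\|S\eta_B\|. \tag{4}$$
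Together with (3), this gives (a). It also gives $\|S\eta\|^2\le m\,g^\top\eta$ and $\|S\eta\|\le m\sqrt n$.

Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, every $\lambda\le1/(2m\sqrt n)$ satisfies (3). The accepted step is therefore at least $1/(4m\sqrt n)$. Hence $g^\top\eta_B\le g^\top\eta\le12m\sqrt n\,G$, and (b) follows from the optimality of $\eta_B$. ∎

### 2.3 The hierarchical method

**Algorithm 1 (HCNM)** Fix $0<\gamma\le1$. Starting from $p_0$ with $\ell(p_0)>-\infty$, repeat the following iteration.

*Step 1:* choose a working set containing the support of $p$ and an index with gradient $g^*$.

*Step 2:* choose successively coarser partitions $P^{(0)},\dots,P^{(h)}$ of the working set, with $1\le h\le m$. Here $P^{(0)}$ consists of singletons, $P^{(h)}$ has one member, and
$$\pi_B\ge\gamma\quad\text{for all }B\in P^{(1)}. \tag{5}$$

*Step 3:* for $l=1,\dots,h$, perform one or two layer updates with blocks from $P^{(l)}$ and subblocks from $P^{(l-1)}$. A nonsingleton subblock emptied by the first update is omitted from the second.

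This is the method of Wang and Taylor (2013), including their mass condition (5), with the working set and the grouping left free.

## 3 A hard data set

Our data set will have one direction in which the likelihood is almost flat. Moving in this direction adds equal amounts to many unequal masses, which a block direction of small size cannot do.

**Proposition 1** *There is $c_0>0$ such that, for all large $n$, there are $n$ bivariate observations whose maximal intersections are points, with the following properties. There exist a set $E$ of $N\ge c_0n$ indices, an index $j_0\in E$, a point $t^*$, and a vector $v$ with $\mathbf 1^\top v=0$, $\|v\|_\infty=1$ and $v_j=1$ on $E$, such that:*

(a) $\varepsilon:=\|Av\|$ *satisfies* $0<\varepsilon\le(\log n)^{-c_0n}$;

(b) *for all $w\in\mathbb R^m$, we have $\|w-w_{j_0}v\|\lesssim\|Aw\|$ and $\|w\|\lesssim\|Aw\|/\varepsilon$;*

(c) *the NPMLE is unique, every $\hat p_j$ is at least $1/(2n)$, and $|\hat p_j-\hat p_{j'}|\ge1/(2n^2)$ for distinct $j,j'\in E$;*

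(d) *the entries of $v$ at the points above and to the right of $t^*$ sum to $N$.*

The proof occupies the rest of this section.

### 3.1 A long chain of contractions

Let $N$ be a large power of two, and let $k$ be the largest power of two with $k^k\le N$. Then $k\ge\sqrt{\log_2N}$. Write the additive group of the field $\mathbb F$ with $N$ elements as
$$U_0\times U_1\times\dots\times U_k,\qquad |U_1|=\dots=|U_k|=k.$$
A *line* is a coset of one of $U_1,\dots,U_k$. There are exactly $N$ lines.

Let $\theta$ generate the multiplicative group of $\mathbb F$. For $z:\mathbb F\to\mathbb R$, define
$$(Kz)(u)=2z(u)+\sum_{\text{lines }L\ni u}\ \sum_{u'\in L}z(u'),\qquad (Tz)(u)=z(\theta u).$$
Fix a nontrivial additive character $\chi_0$, and put $\chi_i(u)=\chi_0(\theta^iu)$. These functions take values $\pm1$. The list $\chi_1,\dots,\chi_{N-1}=\chi_0$ contains every nontrivial character once.

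**Lemma 2** *For all $z$, we have $\|(K-T)z\|\ge\|z\|$. There is $\Psi\ge k^{N/2}$ such that the solution of $(K-T)z=\chi_1$ satisfies*
$$\sum_u\chi_0(u)z(u)=\frac{N}{\Psi-1}.$$

*Proof* The operator $K-2I$ is positive semidefinite and $T$ is a permutation. This gives the first claim.

We have $T\chi_i=\chi_{i+1}$ and $K\chi_i=\psi_i\chi_i$. Here $\psi_i=2+k\nu_i$, where $\nu_i$ counts the groups among $U_1,\dots,U_k$ on which $\chi_i$ is trivial. The number of nontrivial characters with $\nu_i\ge1$ is
$$N\{1-(1-1/k)^k\}-1\ge N/2 .$$
Thus $\Psi=\psi_1\cdots\psi_{N-1}\ge k^{N/2}$. Substitution shows that the solution is
$$z=\frac1{\Psi-1}\sum_{i=1}^{N-1}\psi_{i+1}\cdots\psi_{N-1}\,\chi_i .$$
Orthogonality of characters completes the proof. ∎

Now take unknowns $a_1,\dots,a_{2N}$, $z(u)$ and $y(L)$, and consider the equations
$$a_i-a_{i+1}=0\quad(i<N),\qquad a_i-2a_{i+1}=0\quad(N\le i<2N), \tag{6}$$
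$$y(L)-\sum_{u\in L}z(u)=0\quad\text{for each line }L, \tag{7}$$
$$2z(u)+\sum_{L\ni u}y(L)-z(\theta u)-\chi_1(u)a_{2N}=0\quad\text{for each }u, \tag{8}$$
$$\sum_u\chi_0(u)z(u)=0. \tag{9}$$
Equations (6)–(8) imply $(K-T)z=2^{-N}a_1\chi_1$, so they have exactly one solution with $a_1=1$. In this solution all $|z(u)|$ and $|y(L)|$ are at most $N^22^{-N}$. It violates (9) only by
$$\varepsilon_0=2^{-N}N/(\Psi-1).$$

### 3.2 Writing the equations with rectangles

Attach an unknown to each member of a family of rectangles. The *test equation* at a point says that the unknowns of the rectangles containing that point sum to zero. We convert (6)–(9) into $O(N)$ test equations on $O(N)$ rectangles.

We begin with the digit-reversal embedding familiar from discrepancy theory. Order each $U_i$ arbitrarily. Let $x(u)\in\{1,\dots,N\}^2$ consist of the ranks of $u$ in the lexicographic orders by $(u_0,\dots,u_k)$ and by $(u_k,\dots,u_0)$.

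Fixing $u_0,\dots,u_{i-1}$ selects an interval in the first order. Fixing $u_{i+1},\dots,u_k$ selects an interval in the second. Hence each line $L$ has a rectangle $R_L$, with half-integer corners, such that $x(u)\in R_L$ exactly when $u\in L$.

Place the following three families in well-separated regions of the plane. Each is described in its own local coordinates. Let $\Phi(q)$ be the sum of the unknowns of the rectangles in these families that contain $q$.

1. The squares $(i,i+N]^2$, for $1\le i\le2N$, carry the unknowns $a_i$. Here $\Phi(i+\frac12,i+N-\frac12)=a_i$. At $t^*=(N+\frac12,N+\frac12)$ we have $\Phi(t^*)=a_1+\dots+a_N$.
2. The rectangles $(0,x_1(u)]\times(0,x_2(u)]$ carry the unknowns $z(u)$. By inclusion–exclusion, $\sum_{u\in L}z(u)$ is a signed sum of the values of $\Phi$ at the four corners of $R_L$.
3. The rectangles $R_L$ carry the unknowns $y(L)$. Here $\Phi(x(u))=\sum_{L\ni u}y(L)$.

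None of these evaluation points lies on an edge. We may therefore perturb the edges so that no two are collinear. Each individual $z(u)$ or $y(L)$ is then the difference of two values of $\Phi$, taken on opposite sides of an edge of its rectangle.

Every equation in (6)–(9) now has the form $\sum\pm\Phi(q)=0$, where a coefficient 2 is written by repeating terms. There are $O(N)$ terms in total. Give each term its own point $q$, called a *probe*. Move the probes slightly so that their heights differ from one another and from that of $t^*$.

For each equation, reserve a vertical line to the right of all three families. For each of its probes, mark a *junction* on this line at the same height. Whenever two consecutive junctions belong to terms of equal sign, insert an extra junction between them at a new height. The sign of a term is then determined by the parity of its junction's position on the line, with opposite parities giving opposite signs.

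The test points are the probes and junctions. Add two kinds of thin rectangles, each with a new unknown:

- a *wire* joining each probe to its junction;
- a *link* joining each pair of consecutive junctions on a line.

Choose each to contain exactly its two test points and to avoid $t^*$. Crossings are harmless, since no equation is imposed there. We keep all edges noncollinear, and keep the test points and $t^*$ off the lines through the edges.

The test equation at a probe $q$ makes its wire equal to $-\Phi(q)$. At the $i$th junction from the bottom, the test equation is
$$w_i+r_{i-1}+r_i=0,$$
where $w_i$ is the wire, $r_{i-1}$ and $r_i$ are the adjacent links, and absent unknowns are zero. Solving upwards, each link equals, up to sign, a partial sum of the terms of the original equation. At the top junction we recover that equation itself, up to sign.

Call the test equation at the top junction of (9) the *last* equation.

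**Lemma 3** *The test equations other than the last have a unique solution $V$ with $a_1=1$. It satisfies $\|V\|_\infty=1$, and its residual in the last equation is $\pm\varepsilon_0$. If an assignment $Y$ satisfies the other equations with errors at most $\rho$, then*
$$\|Y-a_1(Y)V\|\le N^{O(1)}\rho .$$

*Proof* Existence, uniqueness and the last residual follow from the elimination above.

In $V$, the $a_i$ lie in $(0,1]$. Each equation in (6) has one positive term and sums to zero, so its wires and links lie in $[-1,1]$. Every term of (7)–(9) is at most $N^{O(1)}2^{-N}$ in absolute value. The same bound therefore holds for all remaining unknowns, and $\|V\|_\infty=1$ for large $N$.

For $Y$, the same elimination shows that (6)–(8), and the formulas for the wires and links, hold with errors $O(N\rho)$. Solving (6) in increasing order of $i$ adds errors without amplifying them. Substituting (7) into (8) then gives
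$$\|(K-T)z-2^{-N}a_1\chi_1\|\le N^{O(1)}\rho .$$
Lemma 2 bounds the error in $z$. The errors in $y$, in the wires and in the links are bounded in turn by their defining sums. ∎

### 3.3 The observations

Translate all rectangles and test points into $(1,W)^2$ for some $W$. Put $\omega=(W,W)$ and $Q(q)=[q_1,W]\times[q_2,W]$. Let $\mathcal Q$ consist of the following boxes:

- $Q(q)$ for each test point $q$;
- $Q(a,1)$ for the abscissa $a$ of each vertical edge;
- $Q(1,b)$ for the height $b$ of each horizontal edge;
- $Q(\omega)=\{\omega\}$.

Let $X$ consist of $\omega$ and the corners of all rectangles of Section 3.2. Give lower-left and upper-right corners the sign $+1$, and the other corners the sign $-1$. If $q$ is a test point or $t^*$, each rectangle $R$ satisfies
$$\mathbf 1\{q\in R\}=\sum_{\text{corners }x\text{ of }R}\operatorname{sign}(x)\,\mathbf 1\{x\in Q(q)\}. \tag{10}$$
Raise the corners by tiny amounts so that all points of $X$ have different heights. This changes no membership in a box of $\mathcal Q$ or in $Q(t^*)$.

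Write $x^-=(-x_1,x_2)$. **The observations are the boxes in $\mathcal Q$, their mirror images under $x\mapsto x^-$, and the horizontal segments from $x^-$ to $x$ for $x\in X$.**

There are at most $C_0N$ observations, for an absolute constant $C_0$. Given $n$, take the largest power of two $N$ with $C_0N\le n$, and repeat the segment through $\omega$ until there are $n$ observations. A final translation makes all event times nonnegative; we omit it from the notation.

*Proof of Proposition 1* We first identify the maximal intersections. A corner $x$ is the intersection of its segment with $Q(x_1,1)$, and $\{\omega\}$ is itself an observation. So all points of $X\cup X^-$ are maximal intersections.

Consider any point $q$ with $q_1\ge0$. If it lies on the segment of $x$, every observation containing $q$ contains $x$. If it lies on no segment, every observation containing it contains $\omega$. By symmetry, there are no other maximal intersections.

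Set $v_x=\operatorname{sign}(x)V_R$ for a corner $x$ of $R$, set $v_\omega=0$, and set $v_{x^-}=-v_x$. Let $E$ consist of the lower-left corners of the squares carrying $a_1,\dots,a_N$, and let $j_0$ be the first of them. Statement (d) follows from (10).

By (10) and Lemma 3, $Av$ vanishes except at the box of the last test point and its mirror image. Hence
$$0<\varepsilon=\sqrt2\,\varepsilon_0\le k^{-N/2}\le(\log_2N)^{-N/4}.$$
Since $N>n/(2C_0)$, this proves (a).

For (b), put $\rho=\|Aw\|$. Then $|w_\omega|\le\rho$. Subtracting the rows of consecutive boxes $Q(a,1)$, with $Q(\omega)$ as the final one, shows that the two entries of $w$ on each vertical edge have sum at most $2\rho$ in absolute value. The boxes $Q(1,b)$ give the same bound for horizontal edges.

Let $Y_R$ be the entry of $w$ at the lower-left corner of $R$. Every corner $x$ of $R$ then satisfies $|w_x-\operatorname{sign}(x)Y_R|\le4\rho$. By (10), $Y$ satisfies the test equations with errors $\lesssim\rho$. The segments give $|w_x+w_{x^-}|\le\rho$. Lemma 3 now yields $\|w-w_{j_0}v\|\lesssim\rho$. Consequently
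$$|w_{j_0}|\varepsilon\le\|Aw\|+\|A(w-w_{j_0}v)\|\lesssim\rho,$$
which proves the second inequality in (b).

In particular, $A$ is injective. The NPMLE is therefore unique, and hence symmetric under reflection. Each segment has fitted probability at least $1/n$, so $\hat p_x=\hat p_{x^-}\ge1/(2n)$. For $x\in E$, the optimality condition reads
$$\frac1{2\hat p_x}+\sum_{Q\in\mathcal Q:\,x\in Q}\frac1{\hat f_Q}=n.$$
The points of $E$ increase in both coordinates. If $x$ precedes $x'$, every box of $\mathcal Q$ containing $x$ contains $x'$, while $Q(x'_1,1)$ contains $x'$ but not $x$. Thus $1/(2\hat p_x)-1/(2\hat p_{x'})\ge1$, and
$$\hat p_{x'}-\hat p_x\ge2\hat p_x\hat p_{x'}\ge1/(2n^2).$$
This proves (c). ∎

## 4 Convergence analysis

### 4.1 A lower bound for every hierarchy

We use the data of Proposition 1. Appending constant coordinates gives the same example in any dimension $d>2$. Let $\bar F_p(t^*)$ be the mass that $p$ puts above and to the right of $t^*$, which is its joint survival probability there. We measure position along $v$ by
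$$\xi(p)=p_{j_0}-\hat p_{j_0}.$$
By (1) and Proposition 1(b),
$$\|p-\hat p-\xi(p)v\|\lesssim\varepsilon\qquad\text{whenever }\Delta(p)\le\varepsilon^2. \tag{11}$$
Note that $\varepsilon$ is eventually smaller than every inverse power of $n$.

**Lemma 4** *If $\Delta(p)\le\varepsilon^2$ and $\eta$ is a block direction at $p$ for a block of size at most $N-2$, then*
$$|\eta_{j_0}|\lesssim\|A\eta\|\le\|S\eta\|.$$

*Proof* The subblocks and the complement of the block form at most $N-1$ classes. Two distinct indices $j,j'\in E$ must share a class. Hence $\eta_j=\beta p_j$ and $\eta_{j'}=\beta p_{j'}$ for some $\beta$, which is zero if the class is the complement.

Since $v_j=v_{j'}$, inequality (11) and Proposition 1(c) give $|p_j-p_{j'}|\ge1/(4n^2)$. By Proposition 1(b), both $\eta_j$ and $\eta_{j'}$ differ from $\eta_{j_0}$ by $\lesssim\|A\eta\|$. Therefore
$$|\beta|\le4n^2|\eta_j-\eta_{j'}|\lesssim\|A\eta\|.$$
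This bounds $|\eta_j|$, and hence $|\eta_{j_0}|$. Finally, $\|A\eta\|\le\|S\eta\|$ because every $f_i\le1$. ∎

An *EM step* replaces each $p_j$ by $p_jg_j/n$.

**Theorem 1** *There are constants $c,C>0$ such that the following hold for all large $n$, for the data of Proposition 1 and the starting point $p_0=\hat p+v/(4n)$.*

(a) *We have $\Delta(p_0)\le\varepsilon^2$, and $p_0$ satisfies the stopping rule (2) whenever $\tau\ge n\varepsilon$.*

(b) *One CNM iteration from $p_0$ gives a point $p_1$ with $\|p_1-\hat p\|_1\lesssim\varepsilon$.*

(c) *Let $p$ be obtained from $p_0$ by at most $n^{-C}\varepsilon^{-2}$ steps. Suppose that each is an EM step or a layer update with arbitrary blocks of size at most $cn$. Then*
$$\bar F_p(t^*)-\bar F_{\hat p}(t^*)\ge c,\qquad\Delta(p)\gtrsim\varepsilon^2,\qquad\min_jp_j\ge\frac1{9n}. \tag{12}$$

(d) *Suppose that a step may also be any move along a single block direction, of block size at most $cn$, that does not decrease $\ell$. Then (12) holds for the first $n^{-C}\varepsilon^{-1}$ steps.*

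*Proof* The vector $p_0$ is a probability vector with all entries at least $1/(4n)$. Put
$$\zeta_i=\frac{f_i(p_0)}{\hat f_i}-1=\frac{(Av)_i}{4n\hat f_i},\qquad r_i=\frac1{1+\zeta_i}.$$
Then $\|\zeta\|\le\varepsilon/4$, $r_i\le2$ and $\|r-\mathbf 1\|\le\varepsilon/2$. Since $g(\hat p)=n\mathbf 1$ and $\mathbf 1^\top v=0$, we also have $\sum_i\zeta_i=0$.

(a) We have $\Delta(p_0)=-\sum_i\log(1+\zeta_i)\le\|\zeta\|^2\le\varepsilon^2$, and
$$g_j(p_0)-n=\sum_iA_{ij}(r_i-1)/\hat f_i\le n\varepsilon.$$
There are two disjoint observations, so $|\ell(p_0)|\ge\log4>1$. This gives (2).

(b) Evaluate $S$ and $g$ at $p_0$, so that $S\hat p=r$. As $p_0$ has full support, the Newton proposal $p'$ minimizes $\|Sp'-2\cdot\mathbf 1\|$ over the whole simplex. Put $e=S(p'-\hat p)$. The optimality of $p'$ gives $\|e\|^2\le\sum_i(2-r_i)e_i$. Moreover,
$$\sum_ie_i/r_i=g(\hat p)^\top(p'-\hat p)=0.$$
Since $r_i+1/r_i-2=r_i\zeta_i^2$, we obtain $\|e\|^2\le-\sum_ir_i\zeta_i^2e_i$, and so $\|e\|\le\varepsilon^2$. Proposition 1(b) gives $\|p'-\hat p\|_1\lesssim\varepsilon$.

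For $\eta=p'-p_0$ we have $\|S\eta\|=\|r-\mathbf 1+e\|\le\varepsilon$. Using (4) and $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le\frac12$, we find
$$\ell(p')-\ell(p_0)\ge(\tfrac12-\varepsilon)g^\top\eta .$$
The full step is therefore accepted, and $p_1=p'$.

(c) Take $c=c_0/9$, so that $cn\le N-2$. No step decreases $\ell$, so all iterates satisfy $\Delta\le\varepsilon^2$.

Consider a step with gain $G$. If it is a layer update, Lemmas 1(a) and 4 show that it changes $\xi$ by $\lesssim\sqrt G$. The same holds for an EM step $p\mapsto p'$, because the inequalities of Jensen and Pinsker give
$$G\ge n\sum_jp_j'\log(p_j'/p_j)\ge\tfrac n2\|p'-p\|_1^2 .$$
The gains sum to at most $\varepsilon^2$. By the Cauchy–Schwarz inequality, after $s$ steps
$$|\xi(p)-1/(4n)|\lesssim\varepsilon\sqrt s .$$
For large enough $C$ and $s\le n^{-C}\varepsilon^{-2}$, it follows that $1/(8n)\le\xi(p)\le3/(8n)$.

By (11) and Proposition 1(d), the survival error is then at least $N/(8n)-o(1)\ge c$. By (1) and Proposition 1(b), $\Delta(p)\gtrsim\varepsilon^2\xi(p)^2\gtrsim\varepsilon^2$. The bound on $\min_jp_j$ follows from (11) and Proposition 1(c).

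(d) A move $\eta$ of the new kind joins two points with $\Delta\le\varepsilon^2$. Thus $\|A\eta\|\le2\sqrt2\,\varepsilon$ by (1), and Lemma 4 shows that it changes $\xi$ by $\lesssim\varepsilon$. The steps in (c) obey the same bound. So $\xi$ stays in $[1/(8n),3/(8n)]$ for $n^{-C}\varepsilon^{-1}$ steps, and (12) follows as before. ∎

Vertex direction steps and exchanges between two regions use blocks of size two. Part (d) therefore covers the vertex exchange and cocktail algorithms, with any choice of neighbours.

### 4.2 A matching upper bound

We now consider arbitrary $d$-variate data. Append a row of ones to $A$, and let $\kappa\ge1$ be the largest absolute value of a subdeterminant of the resulting matrix. The next lemma combines known arguments; Appendix A gives the proof.

**Lemma 5** *We have $\kappa\le(\log n)^{O(n)}$ and $\operatorname{dist}(p)\lesssim\kappa\sqrt{\Delta(p)}$.*

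The following is a quantitative form of the equilibrium argument of Wang and Taylor (2013).

**Lemma 6** *There is a constant $C_1$ with the following property. Suppose that an HCNM iteration from $p$ increases $\ell$ by at most $\delta^2$, where $0<\delta\le n^{-C_1}\gamma$. Then, with $g=g(p)$,*
$$g^*-n\lesssim\delta,\qquad \min(p_j,\delta)\,(g^*-g_j)\lesssim\delta^2\quad\text{for all }j.$$

*Proof* The constants hidden below do not depend on $C_1$, once it is large enough.

By Lemma 1(a), each update changes each $f_i$ by a relative amount at most $\sqrt{3m}\,\delta$. There are at most $2m$ updates. The gradient $\tilde g$ at any intermediate point therefore satisfies
$$\|\tilde g-g\|_\infty\lesssim\delta g^*,\qquad\|\tilde g\|_\infty\le2g^*. \tag{13}$$
At such a point, any shape $q$ satisfies $\|\tilde Sq\|\le\|\tilde Sq\|_1=\tilde g^\top q\le2g^*$. Apply Lemma 1(b) to the transfer of mass $\mu$ from a subblock $D$ to another subblock $D'$ of the same block. This gives
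$$\mu\,\tilde g^\top(q_{D'}-q_D)\lesssim\delta^2\qquad\text{for }0\le\mu\le\min(\pi_D,\delta/g^*). \tag{14}$$

For $B\in P^{(l)}$ with $l\ge1$, define $\bar g_B=g^\top q_B$, using the initial gradient and the shape just after the updates of layer $l$. Up to that time the mass of $B$ has not changed, so it is at least $\gamma$.

First take $B\in P^{(1)}$. Put $g_B^*=\max_{j\in B}g_j$ and $\mu_j=\min(p_j,\delta/g^*)$. At the first update, (14) gives
$$\mu_j(g_B^*-g_j)\lesssim\delta^2\qquad(j\in B). \tag{15}$$
Separate the indices according to whether $p_j\ge\delta/g^*$. Since $\pi_B\ge\delta$, we obtain
$$\sum_{j\in B}p_j(g_B^*-g_j)\lesssim\pi_B\delta g^*+\delta^2\lesssim\pi_B\delta g^*.$$
Each bottom update has $\tilde g^\top\eta_B\ge0$ and $\|\eta_B\|_1\le2\pi_B$. By (13), it lowers $g^\top q_B$ by $\lesssim\delta g^*$. Hence
$$0\le g_B^*-\bar g_B\lesssim\delta g^*\qquad(B\in P^{(1)}). \tag{16}$$

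Next take $B\in P^{(l)}$ with $l\ge2$. At the first update of this layer, all its subblocks have mass at least $\gamma$. We may use $\mu=\delta/g^*$ in (14), in either direction. With (13), this gives $|\bar g_D-\bar g_{D'}|\lesssim\delta g^*$ for any two subblocks. The updated shape of $B$ is a convex combination of their shapes, so $|\bar g_B-\bar g_D|\lesssim\delta g^*$ too.

Any two bottom blocks are joined in the hierarchy by a path of length at most $2m$. Their values of $\bar g$ thus differ by $\lesssim\delta g^*$. One bottom block contains an index with gradient $g^*$. By (16), $g^*-g_B^*\lesssim\delta g^*$ for every bottom block. Combining this with (15) gives
$$\mu_j(g^*-g_j)\lesssim\delta^2. \tag{17}$$
This also holds outside the working set, where $\mu_j=0$.

Summing as before, we get $g^*-n=\sum_jp_j(g^*-g_j)\lesssim\delta g^*$. For large $C_1$ this forces $g^*\le2n$, and the first claim follows. The second follows from (17), because $\min(p_j,\delta)\le2n\mu_j$. ∎

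**Theorem 2** *For any $d$-variate data and any run of Algorithm 1, the gaps $\Delta_s=\Delta(p_s)$ satisfy*
$$\Delta_s-\Delta_{s+1}\gtrsim\min\{\gamma^2,\ \max(\Delta_s^2,\Delta_s/\kappa^2)\}. \tag{18}$$
*In particular, the gap is at most 1 after $\lesssim\Delta_0/\gamma^2$ iterations. If $\Delta_0\le1$, then for a constant $C$ and all $s\ge1$,*
$$\Delta_s\le\min\left\{\frac{n^C}{\gamma^2s},\ \exp\left(-\frac{\gamma^2s}{(\log n)^{Cn}}\right)\right\}. \tag{19}$$

*Proof* Let $G$ be the gain of an iteration from $p$. If $\sqrt G\ge n^{-C_1}\gamma$, then (18) is immediate. Otherwise apply Lemma 6 with any $\delta\in(\sqrt G,n^{-C_1}\gamma]$.

By (1), $\Delta(p)\lesssim\delta$. Let $\hat p$ be an NPMLE nearest to $p$ in $\ell_1$. Separating the indices with $p_j\ge\delta$ from the rest, and using Lemma 5, we also have
$$\Delta(p)\le\sum_j(g^*-g_j)(p_j-\hat p_j)\lesssim\delta\operatorname{dist}(p)+\delta^2\lesssim\delta\kappa\sqrt{\Delta(p)}+\delta^2 .$$
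Hence $\Delta(p)\lesssim\kappa^2\delta^2$. Letting $\delta$ decrease to $\sqrt G$ proves (18).

While $\Delta_s>1$, each iteration gains $\gtrsim\gamma^2$. Once $\Delta_s\le1$, inequality (18) gives, as long as the gaps are positive,
$$\frac1{\Delta_{s+1}}-\frac1{\Delta_s}\gtrsim\gamma^2,\qquad 1-\frac{\Delta_{s+1}}{\Delta_s}\gtrsim\frac{\gamma^2}{\kappa^2}.$$
These inequalities and Lemma 5 imply (19). ∎

## 5 Worst-case orders

Let $c$ be the constant in Theorem 1. Call a rule for building hierarchies *admissible* if it enforces (5) with $\gamma=n^{-2}$, and uses blocks of size at most $cn$ whenever every mass in the working set is at least $\gamma$. This includes the logarithmic block sizes of Wang and Taylor (2013), enlarged when (5) requires it.

**Corollary 1** *Fix $d\ge2$ and any admissible rule. Over data sets of size $n$ and starting points with $\Delta(p_0)\le1$, the largest number of HCNM iterations needed to reach $\operatorname{dist}(p)<c$ is $(\log n)^{\Theta(n)}$.*

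*Proof* The upper bound follows from (19) and Lemma 5. For the lower bound, use Theorem 1(c). An iteration contains at most $2m$ layer updates. By induction, the mass bound in (12) ensures that the rule keeps using blocks of size at most $cn$. The survival bound in (12) gives $\operatorname{dist}(p)\ge c$. ∎

The sublinear term in (19) is also sharp up to polynomial factors, for $\gamma=n^{-2}$. In the example, at iteration $s=\lfloor n^{-C}\varepsilon^{-2}/(2m)\rfloor$ we have $\Delta_s\gtrsim\varepsilon^2\gtrsim1/s$. For any fixed $\beta>0$, a general bound $\Delta_s\le M(n)s^{-1-\beta}$ would therefore require $M(n)\ge(\log n)^{\Omega(n)}$.

The next result does not depend on the algorithm.

**Corollary 2** *Let $\tau_d(n)$ be the supremum of the tolerances $\tau\le\frac12$ for which (2) implies $\operatorname{dist}(p)<c$ on all $d$-variate data sets of size $n$. Then $\log(1/\tau_d(n))=\Theta(n\log\log n)$ for fixed $d\ge2$, whereas $\log(1/\tau_1(n))=O(\log n)$.*

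*Proof* Theorem 1 gives $\tau_d(n)\le n\varepsilon$ for $d\ge2$. Conversely, $|\ell(\hat p)|\le n\log n$, so (1) and (2) imply $\Delta(p)\le2\tau n\log n$. Lemma 5 then gives $\operatorname{dist}(p)\lesssim\kappa\sqrt\tau$. When $d=1$, the ones in each row of the augmented matrix are consecutive. It is then totally unimodular, and $\kappa=1$. ∎

Finally, we obtain the counterpart for boxes of the theorem of Alon and Vũ (1997).

**Corollary 3** *Fix $d\ge2$. Among nonsingular incidence matrices of $n$ points and $n$ axis-parallel boxes in $\mathbb R^d$, the largest absolute value of an entry of the inverse is $(\log n)^{\Theta(n)}$.*

*Proof* Cramer's rule and the determinant bound in Appendix A give the upper bound.

The matrix of Proposition 1 has rank $m\le n$. Select $m$ independent rows to form $A'$. Since $\|A'v\|\le\varepsilon$ and $\|v\|\ge1$, some entry of $(A')^{-1}$ has absolute value at least $1/(m\varepsilon)$. Add $n-m$ distant points, each in a box of its own, to obtain an $n\times n$ matrix. ∎

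## 6 Concluding remarks

For multivariate data, a better grouping rule or block size formula cannot give the HCNM a polynomial iteration bound from all starting points, unless it allows blocks of size proportional to $n$. The obstacle is that a block direction preserves the proportions inside each subblock, while the blocks of a layer choose their directions separately. In the example, progress requires equal changes to linearly many unequal masses at once. The full Newton step makes this change immediately.

The example uses constructed data and a starting point whose likelihood is already extremely close to the maximum. With an ordinary tolerance, the stopping rule would accept that point under either algorithm, although its survival function has a constant error. We have not proved a lower bound for the uniform starting point or for data sampled under a fixed smooth censoring scheme. The results are thus consistent with the good univariate performance reported by Wang and Taylor (2013). The constant in the exponent, and its dependence on $d$, remain undetermined.

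## Appendix A: Subdeterminants and the error bound

We prove Lemma 5. The first part is the factorization argument of Matoušek et al. (2020), and the second is a form of the bound of Hoffman (1952).

Choose one point in each maximal intersection. The augmented matrix $\tilde A$ is then an incidence matrix of points and boxes. Consider any $r\times r$ such matrix, with $r\le n+1$. Replace the coordinates of its points by their ranks, and put $b=\lceil\log_2r\rceil+1$.

Each interval of ranks is a disjoint union of at most $2b$ dyadic intervals, and each rank lies in $b$ dyadic intervals. Taking products, the matrix factors as $M_1M_2$ with zero–one factors. Each row of $M_1$ has at most $(2b)^d$ ones, and each column of $M_2$ has at most $b^d$ ones. The Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard give
$$|\det M_1M_2|\le\{\det(M_1M_1^\top)\det(M_2^\top M_2)\}^{1/2}\le(2b)^{dr}\le(\log n)^{O(n)}.$$

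Now let $\hat p$ be an NPMLE nearest to $p$ in $\ell_1$, and put $w=p-\hat p$. Call $x$ *conformal* if each nonzero $x_j$ has the sign of $w_j$. There is no nonzero conformal $x$ with $\tilde Ax=0$, since adding a small positive multiple of it to $\hat p$ would give a closer NPMLE.

The polyhedron of conformal solutions of $\tilde Ax=\tilde Aw$ is therefore bounded, and $w$ is a convex combination of its vertices. Each vertex is supported on at most $n+1$ linearly independent columns. By Cramer's rule and integrality, its entries are at most $\kappa\|\tilde Aw\|_1=\kappa\|Aw\|_1$ in absolute value. With (1), this gives
$$\operatorname{dist}(p)=\|w\|_1\le(n+1)\kappa\sqrt{2n\Delta(p)}.\qquad∎$$
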